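# A Short Geometric Proof of the Global Convergence of the BFGS Algorithm with a Generalized Wolfe Linesearch on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Han and Xu proved that the BFGS algorithm with their generalized Wolfe linesearch is globally convergent for a $C^2$ function that is convex on a bounded initial level set. We give a short self-contained proof for all their parameter values. A BFGS update exchanges one edge of a parallelepiped, and the theorem follows from one application of the arithmetic-geometric mean inequality to the edges kept and discarded. For a uniformly convex function whose Hessian is Lipschitz at the minimizer we also prove Q-superlinear convergence, provided that the sufficient decrease parameter is below $1/2$ and the unit step is tried first.

**Keywords** BFGS method, generalized Wolfe linesearch, convex function, global convergence.

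**Classification** AMS(2020) 90C30, 90C53

## 1. Introduction

To minimize a smooth function $f:R^n\to R$ with gradient $g$, the BFGS algorithm starts from a point $x_0$ and a symmetric positive definite matrix $B_0$, and computes $x_{k+1}=x_k+\lambda_kd_k$, $d_k=-B_k^{-1}g_k$,

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\tag{1}$$

where $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The **GW linesearch** of Liu, Han and Xu [1] accepts any $\lambda_k>0$ with

$$f(x_{k+1})\le f(x_k)+\varepsilon_1g_k^Ts_k,\tag{2}$$

$$g_{k+1}^Ts_k\ge\max\{\varepsilon_2,\,1-\|s_k\|^p\}\,g_k^Ts_k.\tag{3}$$

Here $\varepsilon_1,\varepsilon_2\in(0,1)$ and $p<1$. The restriction $\varepsilon_2<1/2$ of [1] will not be needed. We consider infinite runs, so $g_k\ne0$ for all $k$.

For convex $f$ and the Wolfe linesearch, Powell [2] proved $\liminf\|g_k\|=0$ by estimating the trace and determinant of $B_k$. The main theorem of [1] extends this to (2), (3), using five lemmas and three applications of the arithmetic-geometric mean inequality. Byrd and Nocedal [3] combined the two estimates in the potential $\mathrm{Tr}\,B-\ln\det B$; see also [4]. The shortest proof known to us, given by Ding, Jin, Yang and Zhou [5] for the Wolfe linesearch, uses this potential. It quotes the preservation of positive definiteness, the trace and determinant formulas for (1), and a lower bound for the potential, and then derives and sums a logarithmic inequality. Xie [6] takes a longer route through principal minors, which also covers some nonsmooth functions.

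In our proof, one observation (Lemma 1) replaces the three quoted facts about (1), and one mean inequality replaces the potential and its estimates. No eigenvalues, logarithms or rank-two determinant computations occur, and the angle estimates of [1, Lemmas 4 and 5] are unnecessary. The two quantities we compare are still Powell's, in geometric form; the saving is in how the comparison is proved. Rotating the columns of a factor before an update is also an idea of Powell [7], who applied it to $B_k^{-1}$ to implement the method.

Sections 2 and 3 contain the whole proof of the main theorem. Section 4 is a supplement on the rate results of [1], which need a correction.

## 2. Two Lemmas

The assumption of [1] is as follows.

**(H)** (i) The set $L_0=\{x: f(x)\le f(x_0)\}$ is bounded.

(ii) $L_0$ is convex and $f$ is convex on it.

(iii) $f\in C^2$, and its Hessian satisfies $\|G(x)\|\le M$ on $L_0$.

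In [1] the level set is taken at $x_1$. That version follows by discarding the first step, since $B_1$ is positive definite by Lemma 1.

Put $a_k=-g_k^Ts_k$. If $B_k$ is positive definite, then $a_k>0$, and (3) reads

$$y_k^Ts_k\ge\min\{1-\varepsilon_2,\|s_k\|^p\}\,a_k>0.\tag{4}$$

We may therefore define

$$u_k=\frac{y_k}{\sqrt{y_k^Ts_k}},\qquad r_k=\frac{\|g_k\|^2\,y_k^Ts_k}{a_k^2}.$$

Up to scaling, $1/r_k$ is the ratio used in [4, 5].

Call $v_1,\dots,v_n$ a *frame* of $B$ if $B=\sum v_iv_i^T$, that is, $B=JJ^T$ with $J=(v_1,\dots,v_n)$. We regard these vectors as the edges of a parallelepiped. For every frame of $B$, the squared lengths of the edges add up to $\mathrm{Tr}\,B$, and the volume is $\sqrt{\det B}$. Let $V_k$ be the volume for $B_k$.

**Lemma 1** *If $B_k$ is positive definite, it has a frame $w_k,v_2,\dots,v_n$ such that $u_k,v_2,\dots,v_n$ is a frame of $B_{k+1}$, and*

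$$\|w_k\|\,V_{k+1}=\sqrt{r_k}\,V_k.\tag{5}$$

*In particular $V_{k+1}>0$, so all the matrices $B_k$ are positive definite.*

**Proof** Write $B_k=JJ^T$, and take an orthogonal matrix $Q$ whose first column is parallel to $J^Ts_k$. The columns $w_k,v_2,\dots,v_n$ of $JQ$ form a frame of $B_k$ with $v_2,\dots,v_n\perp s_k$. Hence

$$B_ks_k=(w_k^Ts_k)\,w_k.\tag{6}$$

So $w_k$ is parallel to $g_k$, and the term subtracted in (1) is $w_kw_k^T$. The term added is $u_ku_k^T$, so the update replaces the edge $w_k$ by $u_k$.

The two parallelepipeds share the base $v_2,\dots,v_n$, which is perpendicular to $s_k$. Their volumes are therefore in the ratio of their heights:

$$\frac{V_{k+1}}{V_k}=\frac{|u_k^Ts_k|}{|w_k^Ts_k|}=\frac{\sqrt{y_k^Ts_k}}{\|w_k\|\,a_k/\|g_k\|}=\frac{\sqrt{r_k}}{\|w_k\|}.\qquad\square$$

**Lemma 2** *Let (H) hold, with $M$ enlarged if necessary so that $\mathrm{Tr}\,B_0\le nM$. Then for all $k\ge1$,*

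$$V_0^2\,r_0r_1\cdots r_{k-1}\le M^{n+k}.$$

**Proof** The convex set $L_0$ has the interior point $x_1$, so (H) gives $0\preceq G\preceq MI$ on $L_0$. Now $y_j=As_j$ with $A=\int_0^1G(x_j+ts_j)\,dt$, and $A^2\preceq MA$. This yields the classical bound $\|u_j\|^2\le M$.

Let $\ell_1,\dots,\ell_{n+k}$ be the squared lengths of the $n$ edges of a frame of $B_k$ and of the $k$ discarded edges $w_0,\dots,w_{k-1}$. Step $j$ only moves $w_j$ to the discarded edges and brings in $u_j$, so

$$\sum_i\ell_i=\mathrm{Tr}\,B_0+\sum_{j<k}\|u_j\|^2.\tag{7}$$

A volume is at most the product of the edge lengths, so (5) gives

$$\prod_i\ell_i\ge V_k^2\prod_{j<k}\|w_j\|^2=V_0^2\prod_{j<k}r_j.\tag{8}$$

By (7) the arithmetic mean of the $\ell_i$ is at most $M$. Hence so is their geometric mean. $\square$

## 3. Global Convergence under the GW Linesearch

**Theorem 1** ([1, Theorem 1]) *Let (H) hold. For any $x_0$ and any symmetric positive definite $B_0$, the BFGS algorithm with steplengths satisfying (2), (3) gives $\liminf_k\|g_k\|=0$.*

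**Proof** Since $L_0$ is compact, $f(x_k)$, $g_k$ and $s_k$ are bounded. Summing (2) shows that $a_k\to0$. Also $a_k\|s_k\|^{-p}\to0$. For $p\le0$ this holds because $s_k$ is bounded, and for $0<p<1$ because $a_k\le\|g_k\|\|s_k\|$ gives $a_k\|s_k\|^{-p}\le a_k^{1-p}\|g_k\|^p$. Thus, by (4),

$$\frac{\|g_k\|^2}{r_k}=\frac{a_k^2}{y_k^Ts_k}\le\max\Big\{\frac{a_k}{1-\varepsilon_2},\ \frac{a_k}{\|s_k\|^p}\Big\}\to0.$$

By Lemma 2, $r_k\le2M$ for infinitely many $k$, and along these indices $g_k\to0$. $\square$

The next statement contains [1, Theorem 2].

**Theorem 2** *Under the assumptions of Theorem 1, $f(x_k)\to\min f$ and $g_k\to0$. If also $G$ is positive definite on $L_0$, then $x_k$ converges to the unique minimizer $x^*$.*

**Proof** By Theorem 1 some cluster point of $\{x_k\}$ is stationary. By convexity it minimizes $f$ on $L_0$, hence on $R^n$. Since $f(x_k)$ decreases, it tends to $\min f$, and every cluster point is a minimizer. Compactness gives $g_k\to0$. In the strictly convex case there is only one minimizer, hence only one cluster point. $\square$

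## 4. Superlinear Convergence

We now use the following assumptions.

**(H′)** (H) holds, and $G(x)\succeq mI$ on $L_0$ for some $m>0$.

**(H̄)** $\|G(x)-G(x^*)\|\le L\|x-x^*\|$ for all $x$ near $x^*$.

Theorem 3 of [1] asserts that uniform convexity implies $\sum\|x_k-x^*\|<\infty$. This fails for $1/2\le p<1$. Take $f(x)=x^2/2$, $B_0=1$, $0<x_0<1-\varepsilon_1$ and $\lambda_k=x_k$. Then $B_k=1$ and $x_{k+1}=x_k(1-x_k)$. Condition (2) means $\lambda_k\le2(1-\varepsilon_1)$, which holds. Condition (3) holds because $y_ks_k/a_k=x_k\ge x_k^{2p}=|s_k|^p$. But $x_0\prod_{j<k}(1-x_j)=x_k\to0$, so $\sum x_k=\infty$. The error is in formula (16) of [1], whose last equality requires $p\le0$.

For the same $f$ and $\varepsilon_1>1/2$, (2) forces $|x_{k+1}|\ge(2\varepsilon_1-1)|x_k|$, which excludes superlinear convergence. We therefore work in one of two cases:

**(a)** $p<1/2$;

**(b)** $p<1$, $\varepsilon_1<1/2$, and $\lambda_k=1$ whenever this value satisfies (2), (3).

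Put $z_k=x_k-x^*$ and $\Delta_k=f(x_k)-f(x^*)$. Under (H′), Theorem 2 gives $z_k\to0$, and Taylor's formula gives

$$\frac m2\|z_k\|^2\le\Delta_k\le\frac1{2m}\|g_k\|^2.\tag{9}$$

In the next two lemmas we change variables linearly so that $G(x^*)=I$. This preserves the iteration, the numbers $y_k^Ts_k$, condition (2), and the Wolfe inequality $g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k$, which implies (3) in the original variables. Formulas (5)–(8) use only the iteration and $y_k^Ts_k>0$, so they hold in the new variables. There we set

$$\eta_k=\frac{\|y_k-s_k\|}{\|s_k\|},\qquad\delta_k=\frac{\|(B_k-I)s_k\|}{\|s_k\|}.$$

By continuity of $G$, $\eta_k\to0$. Lemma 3 is the argument of Byrd and Nocedal [3], in a counting form like that of [4]. Lemma 4 is the argument of Dennis and Moré [8].

**Lemma 3** *Under (H′), for each $\tau>0$ there is a constant $C$ such that, for all $k$, at most $C(1+\sum_{j<k}\eta_j)$ indices $j<k$ have $\delta_j>\tau$.*

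**Proof** Let $t_j=\|w_j\|^2$ and $c_j=a_j^2/(\|g_j\|\|s_j\|)^2\in(0,1]$. From (6) and the definition of $r_j$,

$$\delta_j^2=c_j(t_j-1)^2+1-c_j,\qquad r_jc_j=y_j^Ts_j/\|s_j\|^2.$$

The function $\phi(t)=t-1-\ln t$ is nonnegative, so $\sum_{j<k}\phi(t_j)\le\sum_i\phi(\ell_i)$. By (7) and (8), for a constant $C_0$,

$$\sum_{j<k}\big[\phi(t_j)-\ln c_j\big]\le C_0+\sum_{j<k}\Big[\frac{\|y_j\|^2}{y_j^Ts_j}-1-\ln\frac{y_j^Ts_j}{\|s_j\|^2}\Big].$$

The brackets on the right are $O(\eta_j)$. Those on the left are nonnegative, and are small only if $t_j$ and $c_j$ are near $1$. Thus each $j$ with $\delta_j>\tau$ contributes at least a fixed positive amount to the left side. $\square$

**Lemma 4** *Let (H′) hold and $\varepsilon_1<1/2$. Along any subsequence with $\delta_k\to0$, we have $\|z_k+d_k\|=o(\|z_k\|)$, and eventually the unit step satisfies (2), (3) and $f(x_k+d_k)-f(x^*)\le\Delta_k/2$.*

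**Proof** We have $\|d_k+g_k\|=\delta_k\|d_k\|$ and $g_k=z_k+o(\|z_k\|)$. Hence $d_k=-z_k+o(\|z_k\|)$. After division by $\|z_k\|^2$, the quantities

$$\Delta_k,\qquad f(x_k+d_k)-f(x^*),\qquad g_k^Td_k,\qquad g(x_k+d_k)^Td_k$$

therefore tend to $\frac12,\ 0,\ -1,\ 0$. This gives (2), the Wolfe inequality and the last assertion. $\square$

**Theorem 3** *Let (H′) hold. In either case (a) or (b), $\sum_k\|x_k-x^*\|<\infty$.*

**Proof** (a) We use the original variables. Fix $q\in(0,1/2)$ with $q\ge p$. Since $s_k$ is bounded, (4) gives $y_k^Ts_k\ge c\|s_k\|^qa_k$ for some $c>0$. As $\|s_k\|\ge a_k/\|g_k\|$,

$$r_k\ge c\,\|g_k\|^{2-q}a_k^{q-1}.\tag{10}$$

Also $r_j\ge y_j^Ts_j/\|s_j\|^2\ge m$. So by Lemma 2 there is an $R$ such that, for every $k$, at least half of the indices $j<k$ have $r_j\le R$. For these indices (2), (9) and (10) give

$$\Delta_j-\Delta_{j+1}\ge c'\Delta_j^{1+\beta},\qquad\beta=\frac q{2-2q}<\frac12,$$

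with a constant $c'>0$. Convexity of $t^{-\beta}$ then gives $\Delta_{j+1}^{-\beta}-\Delta_j^{-\beta}\ge\beta c'$. At the other indices $\Delta_j^{-\beta}$ also increases, so $\Delta_k^{-\beta}\ge\beta c'k/2$. By (9), $\|z_k\|=O(k^{-1/(2\beta)})$, which is summable.

(b) There is a $\tau>0$ such that $\Delta_{j+1}\le\Delta_j/2$ for all large $j$ with $\delta_j\le\tau$, since otherwise some subsequence would contradict Lemma 4. By Lemma 3 and $\eta_j\to0$, only $o(k)$ indices $j<k$ have $\delta_j>\tau$. Hence $\Delta_k\le2^{-k/2}\Delta_0$ for large $k$, and (9) completes the proof. $\square$

**Theorem 4** *Let (H′) and (H̄) hold. In either case (a) or (b),*

$$\lim_{k\to\infty}\frac{\|(B_k-G(x^*))s_k\|}{\|s_k\|}=0.\tag{11}$$

*In case (b), $\lambda_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof** By (H̄), $\eta_k=O(\|z_k\|+\|z_{k+1}\|)$, so $\sum\eta_k<\infty$ by Theorem 3. Lemma 3 gives $\delta_k\to0$, which is (11) after returning to the original variables. In case (b), Lemma 4 now applies to the whole sequence. $\square$

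Theorem 4 of [1] states (11) without assuming (a) or (b), but its proof rests on the summability assertion refuted above. We do not decide whether (11) holds in that generality. Theorems 1 and 2 need neither restriction.
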